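# Retrospective Büchi Complementation With and Without Preorders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The retrospective construction of Fogarty, Kupferman, Wilke, and Vardi complements an $n$-state Büchi automaton with a single guess. Its first stage tracks a preorder on the states. It guesses an *$F$-finite level* of the run DAG and jumps to a deterministic second stage. We determine when the preorders can be dispensed with.

If the guess is to be an $F$-finite level, they essentially cannot, in the worst case over alphabets that grow with $n$. Consider complements with a deterministic first stage and one jump per state and letter, which may jump at every $F$-finite level. If the first stage has fewer states than there are preorders on $n-1$ elements, the second stage needs $2^{\Omega(n^2)}$ states. More generally, suppose that the choices of a complement can be resolved from the past and from a signal at an $F$-finite level. With $(B+1)^n$ entries to the second stage, where $1\le B\le n$, the optimal size is $2^{\Theta(n\log n+n^2/B)}$.

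If the guess may come later, the preorders are unnecessary. We construct a complement with $O((2.01n)^n)$ states whose first stage is the subset construction, which has one jump per subset and letter, and in which every sufficiently late jump succeeds on a word of the complement. A variation with $(B+1)^n$ entries, for any $B\le\sqrt n$ that tends to infinity, attains the optimal size of about $(0.76n)^n$ up to a factor $2^{o(n)}$.

## 1. Introduction

Checking a system against a property given by a nondeterministic Büchi automaton calls for the complement of that automaton. In probabilistic verification one also wants the complement to be *deterministic in the limit* [CY95]. Such an automaton has a first stage, in which it may guess, and a deterministic second stage, which contains the accepting states. We call a transition from the first stage to the second a *jump*, and its target an *entry*.

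The size of complements is well understood. The congruence-based construction of Sistla, Vardi, and Wolper has $2^{O(n^2)}$ states [SVW87], and Michel showed that $2^{\Omega(n\log n)}$ states are necessary [Mic88]. The rank-based approach of Kupferman and Vardi [KV01] was refined in [FKV06, Sch09] until it met Yan's lower bound [Yan08] up to a polynomial factor. The resulting bound is $(\kappa n)^n$, with $\kappa\approx0.76$.

Fogarty, Kupferman, Wilke, and Vardi [FKWV13] combined ranks with the slices of Kähler and Wilke [KW08]. They showed that a complement needs to know just one thing about the future: that the run DAG has reached an *$F$-finite level*. Their automaton $\mathcal A_L$ guesses this level and nothing else. In return, its first stage keeps a preorder on the current states, which takes about $(0.53n)^n$ states. Since preorders are awkward to encode, they also give an automaton $\mathcal A_{Symb}$ whose first stage is the subset construction. That automaton has to guess a whole ranking when it jumps.

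Later work faces the same choice. Allred and Ultes-Nitsche keep ordered tuples of sets [AU18]. Hahn et al. keep subsets and guess a ranking [HPS+24], as does Schewe, who restricts the guess to $O(n!)$ entry points [Sch09]. In the congruence-based approach, preorders reduce the size from $2^{O(n^2)}$ to $2^{O(n\log n)}$ [BLO12, LTT+21]. In the worst case, every complement of size $2^{O(n\log n)}$ known to us that is deterministic in the limit has $2^{\Omega(n\log n)}$ entries. The usual lower bounds do not explain this, since they count states that accepting runs visit infinitely often.

In this paper we show that the preorders are the price of acting on the $F$-finite level, and that this price can be avoided by waiting longer.

We begin with lower bounds, which use an alphabet of $2^{n^2}$ letters. Suppose that a complement, like $\mathcal A_L$, guesses only the time of its jump and may jump at every $F$-finite level. Then either its first stage is within a factor $O(n)$ of that of $\mathcal A_L$, or its second stage has $2^{\Omega(n^2)}$ states (Theorem 3.5). We next allow an arbitrary first stage, and any way of choosing the jump from the past once an $F$-finite level has been signaled. With $(B+1)^n$ entries, the optimal size is then $2^{\Theta(n\log n+n^2/B)}$ (Theorem 3.6). This interpolates between the congruence-based and the rank-based bounds.

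We then show that the reference to the $F$-finite level cannot be removed from these theorems. We reverse the direction of time in the decomposition of Kupferman and Vardi, and obtain a chain of sets that can be approximated deterministically. An automaton cannot see when an approximation has converged. It can, however, see when the sizes of its sets break a *record*, and we prove that from a late enough start the last record certifies convergence. The resulting complement has the first stage of $\mathcal A_{Symb}$, the single guess of $\mathcal A_L$, and $O((2.01n)^n)$ states (Theorem 4.4). For automata of constant rank it has $2^{O(n)}$ states. Finally, a variation recovers the base $\kappa$ with $(B+1)^n$ entries, where $B$ may tend to infinity arbitrarily slowly (Theorem 5.1).

## 2. Preliminaries

A nondeterministic Büchi automaton (NBW) is a tuple $\mathcal A=\langle\Sigma,Q,Q^{in},\rho,F\rangle$. We let $n=|Q|$ and extend $\rho$ to sets and words. A *complement* of $\mathcal A$ is an NBW for $\Sigma^\omega\setminus L(\mathcal A)$. All preorders are total, and $\mathrm{ord}(m)$ is the number of preorders on $m$ elements. Note that $\mathrm{ord}(m)\le m^m$.

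**Run DAGs and ranks:** The run DAG $G$ of $\mathcal A$ on $w=\sigma_0\sigma_1\cdots$ has a node $\langle q,t\rangle$ on level $t$ for each $q\in S_t=\rho(Q^{in},\sigma_0\cdots\sigma_{t-1})$. Its edges are the transitions between consecutive levels. We identify the nodes of a level with their states. A node is an *$F$-node* if its state is in $F$, and $G$ is *rejecting* if no path has infinitely many $F$-nodes.

An *odd ranking* assigns natural numbers to nodes so that $F$-nodes have even ranks, ranks never increase along edges, and every infinite path ends up in an odd rank. We say that $\mathcal A$ is *of rank $l$* if each of its rejecting run DAGs has an odd ranking bounded by $l$. A DAG with an odd ranking is rejecting, and every NBW is of rank $2n$ [KV01].

**Profiles:** The profile of a path is the $0/1$ word that marks its $F$-nodes, with positions numbered by levels. The profile $h_v$ of a node $v$ is the lexicographically greatest profile of a path from level $0$ to $v$. Comparing profiles gives a preorder $\preceq_u$ on $\rho(Q^{in},u)$ for every finite word $u$. The subgraph $G'$ retains, for each node, only the edges from its parents of greatest profile. A level $k$ is *$F$-finite* if every $F$-node on a later level has finitely many descendants in $G'$. All later levels are then $F$-finite too.

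**Lemma 2.1** ([FKWV13, Sections 3.1 and 4]).

1. If $(v,v')$ is an edge of $G'$, then $h_v$ is a prefix of $h_{v'}$.
2. $G$ is rejecting iff it has an $F$-finite level.
3. If $k$ is $F$-finite, then on every infinite path of $G$ all but finitely many nodes have a profile with no $1$ after position $k$.

The nodes in item 3 are those of odd retrospective rank, and the item says that the retrospective ranking is an odd ranking.

**Two-stage automata:** In a *two-stage* NBW, the states are partitioned into a first stage $P$, which contains the initial states, and a second stage $D$, which contains the accepting states. Every state of $D$ has exactly one successor on each letter, and this successor is in $D$. Any NBW that is deterministic in the limit takes this form after adding at most two states. A run *jumps at level $k$* if it moves from $P$ to $D$ on $\sigma_k$.

A two-stage NBW is *one-jump* if it has one initial state, and each state of $P$ has, on each letter, at most one successor in each stage. An accepting run is then determined by the level of its jump.

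**Definition 2.2.** Let $\mathcal C$ be a two-stage complement of $\mathcal A$.

- $\mathcal C$ is *patient* if it is one-jump and, on every $w\notin L(\mathcal A)$, jumping at any sufficiently late level gives an accepting run.
- $\mathcal C$ is *prompt* if it is one-jump and, on every $w$, jumping at any $F$-finite level gives an accepting run.
- $\mathcal C$ is *retrospective* if there is a function $\theta$ with the following property. For every $w$ and every $F$-finite level $k$, the states $\theta(\sigma_0\cdots\sigma_{t-1},*)$ for $t<k$, followed by the states $\theta(\sigma_0\cdots\sigma_{t-1},k)$ for $t\ge k$, form an accepting run on $w$.

Thus $\theta$ is a strategy, with unlimited memory, that sees the past and is told once that the current level is $F$-finite. It may wait before it jumps. A prompt complement is both patient and retrospective. The automaton $\mathcal A_L$ is prompt, and $\mathcal A_{Symb}$ is retrospective. (We read the operation *tighten* of [FKWV13] as preserving parity, as its correctness proof requires.)

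**Shattering:** A family of sets *shatters* $W$ if every subset of $W$ is the intersection of $W$ with a member of the family. A family of more than $\sum_{i\le t}\binom mi$ subsets of an $m$-element set shatters some set of size $t+1$ [Sau72, She72]. By the entropy bound, this sum is at most $2^{0.47m}$ for $t\le m/10$, and at most $2^{0.92m}$ for $t\le m/3$.

## 3. The Cost of the $F$-Finite Level

We use the full automaton $\mathcal F_n$ of [Yan08]. Its states are $V\cup\{f\}$, where $|V|=m=n-1$. The states of $V$ are initial, and $f$ is the only accepting state. The letters are all binary relations on the states, and each letter is its own transition relation. Throughout this section $n$ is sufficiently large.

For $X\subseteq V$, let $\iota_X$ be the identity relation on $X$, and let $\iota=\iota_V$. Define the two-letter word
$$\mathrm{flag}(X)=\big(\iota_{V\setminus X}\cup (X\times\{f\})\big)\,\big(\iota_{V\setminus X}\cup(\{f\}\times X)\big).$$
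When the states of $X$ share a profile, this word appends $10$ to that profile and $00$ to the profiles of the other states of $V$. It thus preserves strict inequalities and breaks ties in favor of $X$. By flagging the classes of a preorder $\pi$ on $V$ from the greatest down, we obtain a word $u_\pi$ with $\rho(V,u_\pi)=V$ whose preorder is $\pi$.

A set $U\subseteq V$ is *contested* in a set of words if, for each $q\in U$, one of the words $u$ satisfies $U\subseteq\rho(V,u)$ and $q\succ_u q'$ for all $q'\in U\setminus\{q\}$. Subsets of contested sets are contested.

**Lemma 3.1.** Consider a set of words after each of which all of $V$ is reachable. If these words induce at least $\tau^m$ different linear orders on $V$, then some set of size at least $\tau$ is contested in them.

*Proof.* For a nonempty $X\subseteq V$, the states that are the maximum of $X$ in one of these orders form a contested set. If all contested sets have size less than $\tau$, then there are fewer than $\tau$ choices at each step of listing an order from the top. ∎

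### 3.1. Hiding the maximal node

Let $\mathcal C$ be a two-stage complement of $\mathcal F_n$. A state $e\in D$ *serves* a finite word $u$ if $e$ is reachable on $u$, and $e$ accepts every $w$ for which $|u|$ is an $F$-finite level of the run DAG on $uw$.

The next lemma is the core of both lower bounds. A state that serves many words does not know which node has the greatest profile. We make the second stage use up one candidate for this node at a time, and use its lack of memory to replace the candidate. The idea of hiding a surviving path from a deterministic automaton also appears in [KS15].

**Lemma 3.2.** Let $1\le t\le(n-2)/10$. If a set $U$ of size $t+2$ is contested in the words served by a state $e$, then $|D|\ge2^{t(n-2)/2}$.

*Proof.* Assume that $|D|<2^{t(n-2)/2}$, and let $\delta$ be the transition function of $D$. For $q\in U$, let $u_q$ be a word served by $e$ that makes $q$ strictly greatest in $U$. Fix $r\in U$, and let $V'=V\setminus\{r\}$.

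A *path on* a finite word $x$ is a sequence of transitions of $\mathcal F_n$ that reads all of $x$. Say that $x$ *brings* $q\in U$ *to* $v\in V'$ if

- $x$ begins with $\iota_U$ and $\rho(q,x)=\{v\}$,
- no path on $x$ from $q$ visits $f$, and
- every path on $x$ that visits $f$ ends in $r$.

A state $s\in D$ is *open* if there is a set $W\subseteq V'$ of size $t+1$ such that, for each $v\in W$, some word $x_v$ with $\delta(e,x_v)=s$ brings a member of $U$ to $v$. The state $\delta(e,\iota_U)$ is open, with $W=U\setminus\{r\}$.

We claim that from every open state $s$, some word $z$ leads through an accepting state to an open state, and has a path from $r$ to $r$ through $f$. The claim yields an infinite word $\iota_Uz_1z_2\cdots$ that is accepted from $e$, and on which a path from $r$ visits $f$ infinitely often. Prefixed by $u_r$, this word is accepted by both $\mathcal C$ and $\mathcal F_n$, a contradiction. We construct $z$ in two steps.

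*Using a candidate.* Choose $v\in W$, and suppose that $x_v$ brings $q$ to $v$. Let $y$ be $\mathrm{flag}(\{r\})$ followed by the letter $\iota\cup\{(v,r)\}$. We show that $|u_q|$ is an $F$-finite level for $u_qx_vy\,\iota^\omega$.

Otherwise, by König's Lemma, an infinite path of $G'$ passes through an $F$-node after this level. Every node after level $0$ has a parent in $G'$, so we may start the path on level $|u_q|$, in a state $q'\in U$. Its segment on $x_vy$ visits $f$, and therefore ends in $r$. By Lemma 2.1(1), the profile of this $r$-node extends that of $q'$. The node is also reachable from $q$, by way of $v$. Hence $q'\succeq_{u_q}q$, and so $q'=q$. But no path on $x_vy$ from $q$ visits $f$, a contradiction.

Since $e$ serves $u_q$, it accepts $x_vy\,\iota^\omega$. So $s'=\delta(s,y\iota^j)$ is accepting for some $j$. Let $W'=W\setminus\{v\}$. For each $p\in W'$, the word $x_py\iota^j$ leads from $e$ to $s'$ and still brings a member of $U$ to $p$.

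*Replacing the candidate.* For every tuple $X=(X_p)_{p\in W'}$ of subsets of $V'$, define the letter
$$c_X=\{(r,r)\}\cup\{(p,p')\mid p\in W',\ p'\in X_p\}.$$
There are $2^{t(n-2)}$ tuples. Hence a set $\mathcal X$ of more than $2^{t(n-2)/2}$ tuples leads from $s'$ to one state $s''$. More than $2^{(n-2)/2}$ different sets occur as components of these tuples, so the components shatter a set $W''\subseteq V'$ of size $t+1$.

Let $c'=\iota_{W''\cup\{r\}}$. For each $p''\in W''$ there are $X\in\mathcal X$ and $p\in W'$ with $X_p\cap W''=\{p''\}$. The word $x_py\iota^jc_Xc'$ leads from $e$ to $\delta(s'',c')$ and brings a member of $U$ to $p''$. Thus $\delta(s'',c')$ is open, and $z=y\iota^jc_Xc'$ satisfies the claim for any $X\in\mathcal X$. ∎

### 3.2. The first stage

Let $\mathcal C$ be a prompt complement of $\mathcal F_n$, and let $N=|P|$. Every finite word $u$ leads to a unique state of $P$, because all levels from $|u|$ on are $F$-finite for $u\iota^\omega$. A set is *contested at* $p\in P$ if it is contested in the words that lead to $p$. We show that a small contested set can be grown into a large one.

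**Lemma 3.3.** Suppose that a set of size $t$ is contested at some state of $P$, and let $1\le g\le m/t$. Then there are $p'\in P$ and a set $\Psi$ of at least $g^m/N^{1/t}$ functions $V\to\{1,\dots,g\}$ with the following property. For each $\psi\in\Psi$, some word $u$ leading to $p'$ has $\rho(V,u)=V$, and $v\preceq_uv'$ iff $\psi(v)\le\psi(v')$.

*Proof.* Let $U$ be contested at $p$, with witnesses $u_q$ for $q\in U$. Choose disjoint blocks $\{q^1,\dots,q^g\}\subseteq V$ for $q\in U$. Let $x$ consist of the letter $\{(q,q^i)\mid q\in U,\ 1\le i\le g\}$, followed by $\mathrm{flag}(\{q^g\})\cdots\mathrm{flag}(\{q^1\})$ for each $q\in U$. After $u_qx$ we have $q^g\succ\dots\succ q^1$, and these states are above all other blocks.

For a tuple $(\psi_q)_{q\in U}$ of functions, let $y$ be the letter that connects $q^{\psi_q(v)}$ to $v$, for all $q\in U$ and $v\in V$. The preorder after $u_qxy$ is the one given by $\psi_q$. For at least $g^{mt}/N$ tuples, the word $xy$ leads from $p$ to the same state $p'$. Let $\Psi$ be the set of components of these tuples. Then $|\Psi|^t\ge g^{mt}/N$. ∎

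**Lemma 3.4.** If $N<\mathrm{ord}(m)$, then a set of size greater than $m/3$ is contested at some state of $P$.

*Proof.* Two different preorders $\pi,\pi'$ have words $u_\pi,u_{\pi'}$ that lead to the same state. There are $q,q'$ with $q\succ q'$ in one of these preorders and $q'\succeq q$ in the other. After we append $\mathrm{flag}(\{q'\})$, the set $\{q,q'\}$ is contested.

Apply Lemma 3.3 with $t=2$ and $g=\lfloor m/2\rfloor$. As $N\le m^m$, we obtain at least $(g/\sqrt m)^m$ functions. Append to their words one fixed word that flags every singleton. The resulting words lead to a common state. Each induces a linear order along which its function is nondecreasing. At most $\binom{m+g-1}{m}\le3^m$ functions are nondecreasing along a given order, so at least $(g/(3\sqrt m))^m$ orders occur. By Lemma 3.1, a set of size $\lceil\sqrt m/7\rceil$ is contested at this state.

Apply Lemma 3.3 again, with $t=\lceil\sqrt m/7\rceil$ and $g=2$. We obtain at least $2^{m-7\sqrt m\log_2m}>2^{0.92m}$ functions. The sets $\psi^{-1}(2)$ therefore shatter a set $U$ of size greater than $m/3$. Each $q\in U$ is the only member of $U$ with value $2$ under some $\psi$, so $U$ is contested. ∎

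**Theorem 3.5.** For all sufficiently large $n$, a prompt complement of $\mathcal F_n$ with fewer than $\mathrm{ord}(n-1)$ states in its first stage has at least $2^{\lfloor(n-2)/10\rfloor(n-2)/2}$ states in its second stage.

*Proof.* Take the state $p$ of Lemma 3.4, and let $e$ be the target of the jump from $p$ on $\iota$. Let $u$ lead to $p$. If $|u|+1$ is $F$-finite for $u\iota w$, then so is $|u|$, since level $|u|+1$ has no $F$-node. By promptness, $e$ serves $u\iota$. The letter $\iota$ preserves the preorder on $V$, so Lemma 3.2 applies with $t=\lfloor(n-2)/10\rfloor$. ∎

The first stage of $\mathcal A_L$ consists of the $2\,\mathrm{ord}(n)=O(n)\cdot\mathrm{ord}(n-1)$ preordered subsets. It is therefore optimal up to a linear factor among prompt complements of size $2^{o(n^2)}$.

### 3.3. Entries

A retrospective complement need not track the preorder, since its strategy can do so. What matters now is how much of the preorder is handed to the second stage.

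**Theorem 3.6.** Let $1\le B\le n$. In the worst case over NBWs with $n$ states, a smallest retrospective complement with at most $(B+1)^n$ entries has $2^{\Theta(n\log n+n^2/B)}$ states. The implied constants are absolute.

*Proof.* For the lower bound, the term $n\log n$ is due to [Mic88], and it dominates unless $m\ge44B$. So assume that $m\ge44B$, and let $\mathcal C$ be a retrospective complement of $\mathcal F_n$ with strategy $\theta$ and at most $(B+1)^n$ entries.

We first show that $s=\theta(u_\pi,*)$ lies in $P$, by the argument of [Lan69]. Suppose that $s\in D$. The signal may come arbitrarily late, so $s$ is reachable on $u_\pi$ and accepts every $w$ with $u_\pi w\notin L(\mathcal F_n)$. Let $c=\mathrm{flag}(V)$. Then $s$ accepts every word $c\iota^{j_1}\cdots c\iota^{j_i}c\,\iota^\omega$. We can thus choose $j_1,j_2,\dots$ in turn so that each prefix $c\iota^{j_1}\cdots c\iota^{j_i}$ leads from $s$ to an accepting state. Both $\mathcal C$ and $\mathcal F_n$ accept $u_\pi c\iota^{j_1}c\iota^{j_2}\cdots$, a contradiction.

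For each linear order $\pi$, consider the word $u_\pi\iota^\omega$ with the signal at level $|u_\pi|+1$. The run chosen by $\theta$ first reaches $D$ after some prefix $u_\pi\iota^j$ with $j\ge1$, in an entry $e_\pi$. The letters $\iota$ create no $F$-nodes. So whenever level $|u_\pi|+j$ is $F$-finite for an extension of this prefix, level $|u_\pi|+1$ is too. Hence $e_\pi$ serves $u_\pi\iota^j$.

Some entry equals $e_\pi$ for at least $m!/(B+1)^n\ge(m/(11B))^m$ orders $\pi$. By Lemma 3.1, a set of size at least $m/(11B)$ is contested in the words it serves. Lemma 3.2 with $t=\lfloor m/(22B)\rfloor$ gives $|D|\ge2^{\Omega(n^2/B)}$.

For the upper bound we use the transition matrices of [SVW87], restricted to blocks. Let $\mathcal A$ be any NBW, and let $t=\lceil n/B\rceil$. The first stage is the subset construction. A jump into a level $j$ guesses a partition of $S_j$ into blocks $1,\dots,B$, each of size at most $t$. The members of a block are numbered according to a fixed order on $Q$.

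The second stage labels each current node $v$ with a pair $(b,c)$. Here $b$ is the highest block that contains an ancestor of $v$, where $v$ counts as its own ancestor. The vector $c\in\{0,1,2\}^t$ has

- $c(i)=0$ if block $b$ has no $i$-th member with a path to $v$,
- $c(i)=2$ if that member has a path to $v$ through an $F$-node after level $j$, and
- $c(i)=1$ otherwise.

The labels can be updated deterministically. We take the greatest $b$ among the parents and the pointwise maximum of the vectors of the parents with this $b$. At an $F$-node we then replace every $1$ by $2$.

Call a node *doubtful* if its vector contains no $1$. With one obligation set [MH84], the second stage accepts iff no infinite path is doubtful from some level on. The automaton has at most $(B+1)^n$ entries and at most $2^n+2^n(3^tB+1)^n=2^{O(n\log n+n^2/B)}$ states.

Along any path, $b$ is nondecreasing, and once $b$ is constant, $c$ is nondecreasing. So the label stabilizes. If the path has infinitely many $F$-nodes, its final vector contains no $1$. Hence the automaton accepts no word of $L(\mathcal A)$.

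Given an $F$-finite level $k$, the strategy jumps into level $j=k+1$, which is also $F$-finite. It extends the preorder on $S_j$ to a linear order and cuts this order into consecutive blocks, with higher blocks holding greater states. Consider a node $v$ whose profile has no $1$ after position $j$, and let $p$ be its greatest ancestor on level $j$. Then $p$ lies in the block $b$ of $v$, and $h_p$ is a prefix of $h_v$. A path from $p$ to $v$ through a later $F$-node would have a profile greater than $h_v$. So the entry of $p$ in the vector of $v$ is $1$, and $v$ is not doubtful. By Lemma 2.1(3), the run is accepting. ∎

For $B=1$ this construction is prompt and has $2^n$ states in its first stage. Thus the exponent $n^2$ in Theorem 3.5 is optimal.

## 4. Complementing With Records

We now give up promptness and keep patience. Fix an NBW $\mathcal A$ of rank $2d$, where $1\le d\le n$, and let $L=2d-1$.

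Kupferman and Vardi alternately remove the nodes with finitely many descendants and the nodes with no $F$-node among their descendants. We apply the same alternation to ancestors. We work with nested sets $Z_0\supseteq Z_1\supseteq\cdots$, where $Z_0$ is the current level of the run DAG. For $i\ge1$, the set $Z_i$ is *started* from $Z_{i-1}$, and then *updated* on each letter $\sigma$, by the following rules.

| | start | update |
|---|---|---|
| $i$ odd | $Z_i=Z_{i-1}\cap F$ | $Z_i'=\rho(Z_i,\sigma)\cup(Z'_{i-1}\cap F)$ |
| $i$ even | $Z_i=Z_{i-1}$ | $Z_i'=\rho(Z_i,\sigma)$ |

### 4.1. The limit chain

Let $G$ be a rejecting run DAG. We define levels $k_0\le k_1\le\cdots$ and sets $Y_i(t)$, for $t\ge k_i$, by induction on $i$. Let $k_0=0$ and $Y_0(t)=S_t$.

For $i\ge1$ and $k\ge k_{i-1}$, let $Y_i^k(t)$, for $t\ge k$, be obtained by starting from $Y_{i-1}(k)$ on level $k$ and updating with respect to $Y_{i-1}$. All these sets are closed under taking children, and $Y_i^k\subseteq Y_{i-1}$.

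- For odd $i$, the set $Y_i^k$ consists of the $F$-nodes of $Y_{i-1}$ on levels at least $k$, together with their descendants. It shrinks as $k$ grows.
- For even $i$, it consists of the nodes of $Y_{i-1}$ on level $k$, together with their descendants. It grows with $k$.

In the manner of [McN66], say that $k$ and $k'$ *merge* if $Y_i^k(t)=Y_i^{k'}(t)$ for some $t$, and hence for all later $t$. Among $n+2$ nested subsets of $Q$ two are equal, so merging has at most $n+1$ classes. By monotonicity in $k$, these classes are intervals. Let $k_i$ be the least element of the last class, and let $Y_i=Y_i^{k_i}$. This gives the following.

**Lemma 4.1.** Let $t\ge k\ge k_i$. Then $Y_i^k(t)\subseteq Y_i(t)$ if $i$ is odd, and $Y_i^k(t)\supseteq Y_i(t)$ if $i$ is even. For fixed $k$, equality holds for all sufficiently large $t$.

**Lemma 4.2.**

1. For odd $i$, no infinite path stays in $Y_i\setminus Y_{i+1}$ from some level on.
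2. $Y_{2d}(t)=\emptyset$ for all sufficiently large $t$.
3. For odd $i$, if $Y_i(t)=Y_{i-1}(t)$ for some $t$, then $Y_{i-1}$ is eventually empty.

*Proof.* (1) A path that is in $Y_i$ on a level $k\ge k_{i+1}$ stays in $Y_{i+1}^k$. By Lemma 4.1, it is eventually in $Y_{i+1}$.

(2) Fix an odd ranking bounded by $2d$. Suppose that some nodes on one level have rank at most $e$, where $e$ is even. Then only finitely many of their descendants have rank $e$, since König's Lemma would otherwise give a path trapped in $e$.

We show by induction on $j\le d$ that, on all late levels, the nodes of $Y_{2j}$ have rank less than $2(d-j)$. For $j=0$, apply the observation to level $0$. Assume the statement for some $j<d$, and let $e=2(d-j)-2$. The late $F$-nodes of $Y_{2j}$ have rank at most $e$. So do all nodes of $Y_{2j+1}^k$ for large $k$, and hence all late nodes of $Y_{2j+1}$. By the observation, for large $k'$ the late nodes of $Y_{2j+2}^{k'}$ have rank less than $e$. By Lemma 4.1, the same holds for $Y_{2j+2}$. The case $j=d$ is item 2.

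(3) Since $Y_{i-1}$ is updated by $\rho$ alone, the equality persists on all later levels. Suppose that $Y_{i-1}$ is never empty. By Lemma 4.1, there are levels $t_0<t_1<\cdots$ with $Y_i^{t_j}(t_{j+1})=Y_{i-1}(t_{j+1})$ for all $j$. Every node of $Y_{i-1}(t_{j+1})$ is then reached from a node of $Y_{i-1}(t_j)$ by a path that contains an $F$-node. König's Lemma gives a path with infinitely many $F$-nodes, contrary to $G$ being rejecting. ∎

An automaton could compute $Y_1,Y_2,\dots$ in turn if it knew when each set had converged. Lemma 4.1 provides a substitute for this knowledge. An approximation errs in a known direction, so it is exact as soon as it has the right size.

### 4.2. From chains to an automaton

A *chain* is a sequence $Z_0\supseteq\dots\supseteq Z_L$ of subsets of $Q$ such that $Z_{i-1}\cap F\subseteq Z_i$ for all odd $i$. The *depth* of $q\in Z_0$ is the greatest $i$ with $q\in Z_i$. Accepting states have odd depth, so $L$ minus the depth plays the role of a rank. We use three operations on chains.

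- The *$\sigma$-successor* of $Z$ has $Z_0'=\rho(Z_0,\sigma)$, and its other sets are given by the update rule.
- $\mathrm{restart}_i(Z)$ keeps $Z_0,\dots,Z_i$, and recomputes $Z_{i+1},\dots,Z_L$ in this order by the start rule.
- $\mathrm{trim}(Z)$ finds the least odd $j$ with $Z_j=Z_{j-1}$, if there is one, and replaces all later sets by $Z_j$.

A chain is *trimmed* if trimming leaves it unchanged. Trimming serves only to reduce the number of states. The *signature* of a chain is
$$\mathrm{sig}(Z)=(|Z_1|,\,-|Z_2|,\,|Z_3|,\,\dots,\,|Z_L|),$$
and signatures are compared lexicographically.

**Definition 4.3.** The first stage of $\mathcal A_{Rec}$ is the subset construction of $\mathcal A$. A state of the second stage is a tuple $\langle Z,R,j,O\rangle$. Here $Z$ is a trimmed chain, the *record* $R$ is the signature of a trimmed chain, $j\le L$ is odd, and $O$ is a set of states of depth $j$. The state is accepting if $O=\emptyset$.

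The jump from $S$ on $\sigma$ leads to $\langle Z,\mathrm{sig}(Z),1,\emptyset\rangle$, where $Z_0=\rho(S,\sigma)$ and the other sets are given by the start rule. This chain is trimmed.

To compute the successor $\langle Z',R',j',O'\rangle$ on $\sigma$, let $\hat Z$ be the result of trimming the $\sigma$-successor of $Z$.

- If $\mathrm{sig}(\hat Z)\le R$, then $Z'=\hat Z$ and $R'=R$.
- Otherwise, let $i$ be the first coordinate in which $\mathrm{sig}(\hat Z)$ and $R$ differ. Then $Z'=\mathrm{trim}(\mathrm{restart}_i(\hat Z))$ and $R'=\mathrm{sig}(Z')$. We call this a *restart at $i$*.

The remaining components form Schewe's cut-point [Sch09]. If $O\ne\emptyset$, then $j'=j$, and $O'$ consists of the states of $\rho(O,\sigma)$ that have depth $j$ in $Z'$. If $O=\emptyset$, then $j'$ is the next odd index in cyclic order, and $O'$ consists of all states of depth $j'$ in $Z'$.

Since $\hat Z$ is trimmed, a restart at $i$ leaves $\hat Z_0,\dots,\hat Z_i$ unchanged. Hence it strictly increases the record.

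**Example.** Let $Q=Q^{in}=\{s,p,r\}$, $F=\{p\}$, and $L=3$. The states $s$ and $r$ loop on every letter. In addition, $a$ has the transitions $p\to p$ and $p\to r$, the letter $b$ has no further transitions, and $c$ has $s\to p$. Let the second stage read $(aabc)^\omega$ from $Z_0=Q$.

After $aa$ we have $Z_1=Z_2=Z_3=\{p,r\}$, with record $(2,-2,2)$. Without a further restart, $r$ would have odd depth forever, and the run would reject. After $bc$, however, $Z_1=\{p,r\}$ and $Z_2=\{r\}$. This breaks the record in coordinate $2$. The restart empties $Z_3$, and the run accepts.

**Theorem 4.4.** For every NBW $\mathcal A$ with $n$ states and of rank $2d$, where $1\le d\le n$, the automaton $\mathcal A_{Rec}$ is a patient complement of $\mathcal A$ whose first stage is the subset construction. Its second stage has $O((2.01n)^n)$ states, and also at most $d\,(2d+2)^n\binom{n+2d-1}{2d-1}$ states.

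*Proof.* We prove correctness here, and count the states in the analysis below.

Every run that jumps has finitely many restarts, since each restart increases the record. After the last one, depths never decrease along edges. Such a run is accepting iff no infinite path stays at one odd depth from some level on. Indeed, if $O$ empties infinitely often, then $j$ keeps cycling, and such a path would eventually enter $O$ and never leave it. Conversely, if $O$ is eventually never empty, König's Lemma gives such a path.

In one direction, let $w\in L(\mathcal A)$. The depth of an accepting path stabilizes, and its final depth is odd. So no run of $\mathcal A_{Rec}$ accepts $w$.

In the other direction, let $w\notin L(\mathcal A)$, and let $Y(t)=(Y_0(t),\dots,Y_L(t))$. Let $R^*$ be the greatest signature that $Y(t)$ has infinitely often. By Lemma 4.2, we can choose $K\ge k_{2d}$ such that for all $t\ge K$:

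- $\mathrm{sig}(Y(t))\le R^*$,
- $Y_{2d}(t)=\emptyset$, and
- for odd $i\le L$, we have $Y_i(t)=Y_{i-1}(t)$ only if this set is empty.

The last condition has two consequences for $t\ge K$. First, if a chain agrees with $Y(t)$ up to index $i$, then trimming does not change it up to index $i+1$. Second, $\mathrm{restart}_i(Y(t))$ is trimmed. For the latter, an equality at an odd index $j\le i$ forces all later sets to be empty. An equality at an odd index $j>i$ means that $Z_{j-1}\subseteq F$, so the start rule makes all later sets equal.

Consider a run that enters the second stage on a level $t_0\ge K$. Let $Z(t)$ and $R(t)$ be its chain and record on level $t$. We prove by induction on $i\le L$ that there is a level $t_i\ge t_0$ such that

> $(*_i)$  $Z(t_i)=\mathrm{restart}_i(Y(t_i))$, $\;R(t_i)=\mathrm{sig}(Z(t_i))$, and $R(t_i)$ agrees with $R^*$ in the first $i$ coordinates.

For $i=0$ this is the definition of the jump. Assume $(*_i)$. We first show that for all $t\ge t_i$:

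(a) $Z(t)$ agrees with $Y(t)$ up to index $i$;

(b) $R(t)$ agrees with $R^*$ in the first $i$ coordinates;

(c) if $i<L$, then $Z_{i+1}(t)=Y_{i+1}^{t_i}(t)$.

These hold for $t=t_i$. If they hold on level $t$, then the $\sigma_t$-successor satisfies (a) and (c) on level $t+1$, and trimming does not disturb this. So the first $i$ coordinates of $\mathrm{sig}(\hat Z)$ are those of $\mathrm{sig}(Y(t+1))$. They are lexicographically at most those of $R^*$, which are those of $R(t)$. Hence a restart, if there is one, is at a coordinate greater than $i$, and it preserves (a), (b), and (c).

Now let $i<L$. By (c) and Lemma 4.1, coordinate $i+1$ of $\mathrm{sig}(Z(t))$ is at most that of $\mathrm{sig}(Y(t))$, with equality only if $Z_{i+1}(t)=Y_{i+1}(t)$. Therefore the first $i+1$ coordinates of $\mathrm{sig}(Z(t))$ are lexicographically at most those of $R^*$, and equality implies $Z_{i+1}(t)=Y_{i+1}(t)$. Equality does occur, because $Y_{i+1}^{t_i}$ eventually equals $Y_{i+1}$, and $Y(t)$ has signature $R^*$ infinitely often. Let $t_{i+1}\ge t_i$ be the first level on which it occurs.

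If $t_{i+1}=t_i$, then $(*_{i+1})$ follows directly from $(*_i)$. Otherwise, $R(t_{i+1}-1)$ is the signature of $Z(t)$ for some $t_i\le t<t_{i+1}$. By (b) and the choice of $t_{i+1}$, it agrees with $R^*$ in the first $i$ coordinates and is smaller in coordinate $i+1$. So the transition into level $t_{i+1}$ is a restart at $i+1$. It produces $\mathrm{restart}_{i+1}(Y(t_{i+1}))$, and $(*_{i+1})$ holds.

By (a) for $i=L$, we have $Z(t)=Y(t)$ for all $t\ge t_L$. As $Y_{2d}$ is empty on these levels, Lemma 4.2(1) shows that no path stays at an odd depth. The run is accepting. ∎

**Analysis:** Fix $j$. Each state of $\mathcal A$ is outside $Z_0$, or in $O$, or outside $O$ at one of $2d$ depths. A signature is given by $2d-1$ nonincreasing numbers between $0$ and $n$. This proves the second bound of Theorem 4.4.

For the first bound, cut a trimmed chain at its first equality $Z_{2c}=Z_{2c+1}$, with $c=d$ if there is none. The chain partitions $Q$ into

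- the states outside $Z_0$,
- for each $i<c$, a nonempty class of depth $2i$ and a possibly empty class of depth $2i+1$, and
- a possibly empty remainder.

For fixed $j$, we can treat $O$ as one more class. The number of pairs $(Z,O)$ is thus at most $n!$ times the coefficient of $x^n$ in
$$\frac{e^{3x}}{1-(e^x-1)e^x}.$$
This series converges for $0<x<\ln\varphi\approx0.4812$, where $\varphi$ is the golden ratio. So there are $O(n!/0.48^n)$ such pairs.

A signature is determined by the sizes of the classes of the chain. These size vectors are counted by the coefficient of $y^n$ in $1/(1-3y+y^2)$, which is $O(\varphi^{2n})$. Since $\varphi^2/(0.48e)<2.007$, the second stage has $O((2.01n)^n)$ states.

The first stage cannot be reduced further. In a patient complement, two words that lead to the same first-stage state have the same rejected continuations. In $\mathcal F_n$, all $2^n$ subsets are reachable, and they have pairwise different, nonempty sets of rejected continuations.

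## 5. A Variation on $\mathcal A_{Rec}$

The record costs an exponential factor because it has one coordinate for each depth. If the jump supplies a few sets of the limit chain, then the regions between them can be processed in parallel, with one short record for all of them. Recall that the optimal base for complementation is $\kappa=1/(e\ln\varphi)\approx0.76$.

**Theorem 5.1.** Let $2\le B\le\sqrt n$. Every NBW with $n$ states has a two-stage complement whose first stage is the subset construction, with at most $(B+1)^n$ entries and $(\kappa n)^n\cdot2^{O((n\log B)/B)}$ states.

*Proof.* Let $d=\lceil n/B\rceil$. We add to the second stage of Definition 4.3 a function $\beta\colon Z_0\to\{1,\dots,B\}$, which is guessed at the jump. Its fibers are the *parts*. A new node takes the greatest value of $\beta$ among its parents. An edge is *internal* if $\beta$ has the same value at both ends, so every new node has an internal parent. The chain and the obligation set are updated along internal edges only, and each part is trimmed separately. The signature is still that of the whole chain. An entry is determined by $\beta$, so there are at most $(B+1)^n$ entries.

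The value of $\beta$ never decreases along a path, so every infinite path is eventually internal. As in Theorem 4.4, no word of $L(\mathcal A)$ is accepted.

Let $w\notin L(\mathcal A)$. Since $\mathcal A$ is of rank $2dB$, Section 4.1 gives sets $Y_0,\dots,Y_{2dB}$ and a level $K\ge k_{2dB}$ from which $Y_{2dB}$ is empty. For $t\ge K$, let $\beta(q)$ be the greatest $b$ with $q\in Y_{2d(b-1)}(t)$. These sets have even indices and are updated by $\rho$ alone, so $\beta$ obeys the rule above.

Let $\tilde G$ be the DAG of internal edges from level $K$ on. Give a node of part $b$ that has depth $i$ in $Y$ the rank $2db-1-i$. By Lemma 4.2(1), this is an odd ranking of $\tilde G$ bounded by $2d$.

The arguments of Section 4 use only that the DAG has width at most $n$, has such a ranking, and gives a parent to each node after its first level. They therefore apply to $\tilde G$. No edge of $\tilde G$ leaves a part, so the proof of Lemma 4.2(3) applies within each part. The two facts about trimming in the proof of Theorem 4.4 then also hold within each part. Hence a sufficiently late jump that guesses this $\beta$ gives an accepting run.

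We count as before, now with one trimmed chain for each part. For fixed $j$, the number of triples $(\beta,Z,O)$ is at most $n!$ times the coefficient of $x^n$ in
$$e^x\left(\frac{e^{2x}}{1-(e^x-1)e^x}\right)^{B}.$$
At $x=(1-1/n)\ln\varphi$, the denominator is $\Omega(1/n)$ and $x^{-n}=O((\ln\varphi)^{-n})$. So there are at most $(\kappa n)^nn^{O(B)}$ triples. There are at most $\binom{n+2d-1}{2d-1}=2^{O((n\log B)/B)}$ records. For $B\le\sqrt n$, this last bound absorbs the factor $n^{O(B)}$ and the choice of $j$. ∎

If $B$ tends to infinity, the size is $(\kappa n)^n2^{o(n)}$, which is optimal up to the last factor [Yan08]. By Theorem 3.6, retrospective complements with the same number of entries need $2^{\Omega(n^2/B)}$ states in the worst case.

## 6. Discussion

The retrospective construction reduces the dependence of a complement on the future to the choice of one level. We have shown that it matters which level this is. For the $F$-finite level, the first stage of $\mathcal A_L$ is optimal up to a linear factor unless the second stage has $2^{\Omega(n^2)}$ states. The same choice of level forces $(\Omega(n/\log n))^n$ entries on every retrospective complement of size $2^{O(n\log n)}$. For the later level $K$ of Section 4, the subset construction and one jump suffice.

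The record automaton also inherits a feature of the prospective ranks of Kupferman and Vardi: its size depends on the rank of $\mathcal A$. For constant rank it has $2^{O(n)}$ states, whereas $\mathcal A_L$ tracks preorders regardless of the rank.

Two questions remain. For patient complements whose first stage is the subset construction, the optimal base lies between $\kappa\approx0.76$ and $2.01$. Theorem 5.1 closes this gap only by allowing more than one jump per subset and letter. Also, our lower bounds use the full alphabet, and we have not determined their form over a fixed alphabet.

## References

- [AU18] J. D. Allred and U. Ultes-Nitsche. A simple and optimal complementation algorithm for Büchi automata. *LICS*, 2018.
- [BLO12] S. Breuers, C. Löding, and J. Olschewski. Improved Ramsey-based Büchi complementation. *FoSSaCS*, 2012.
- [CY95] C. Courcoubetis and M. Yannakakis. The complexity of probabilistic verification. *J. ACM* 42, 1995.
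- [FKV06] E. Friedgut, O. Kupferman, and M. Y. Vardi. Büchi complementation made tighter. *Int. J. Found. Comput. Sci.* 17, 2006.
- [FKWV13] S. Fogarty, O. Kupferman, T. Wilke, and M. Y. Vardi. Unifying Büchi complementation constructions. *Log. Methods Comput. Sci.* 9(1:13), 2013.
- [HPS+24] E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, and D. Wojtczak. Omega-regular decision processes. *AAAI*, 2024. arXiv:2312.08602.
- [KS15] D. Kuperberg and M. Skrzypczak. On determinisation of good-for-games automata. *ICALP*, 2015.
- [KV01] O. Kupferman and M. Y. Vardi. Weak alternating automata are not that weak. *ACM Trans. Comput. Log.* 2, 2001.
- [KW08] D. Kähler and T. Wilke. Complementation, disambiguation, and determinization of Büchi automata unified. *ICALP*, 2008.
- [Lan69] L. H. Landweber. Decision problems for ω-automata. *Math. Systems Theory* 3, 1969.
- [LTT+21] Y. Li, Y.-K. Tsay, A. Turrini, M. Y. Vardi, and L. Zhang. Congruence relations for Büchi automata. *FM*, 2021. arXiv:2104.03555.
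- [McN66] R. McNaughton. Testing and generating infinite sequences by a finite automaton. *Inf. Control* 9, 1966.
- [MH84] S. Miyano and T. Hayashi. Alternating finite automata on ω-words. *Theoret. Comput. Sci.* 32, 1984.
- [Mic88] M. Michel. Complementation is more difficult with automata on infinite words. CNET, Paris, 1988.
- [Sau72] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A* 13, 1972.
- [Sch09] S. Schewe. Büchi complementation made tight. *STACS*, 2009.
- [She72] S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific J. Math.* 41, 1972.
- [SVW87] A. P. Sistla, M. Y. Vardi, and P. Wolper. The complementation problem for Büchi automata with applications to temporal logic. *Theoret. Comput. Sci.* 49, 1987.
- [Yan08] Q. Yan. Lower bounds for complementation of ω-automata via the full automata technique. *Log. Methods Comput. Sci.* 4(1), 2008.
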